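# On the Existence of Identification Formulas under Relaxed Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Under strict positivity, a causal effect is identifiable exactly when do-calculus reduces it to a formula in the observed probabilities. Recent work weakens strict positivity for individual formulas and asks for an identification algorithm that adapts to the zeros of the data. We prove that no algorithm returning formulas can be complete for this task, and we determine what takes the place of formulas. In an eight-variable diagram, we give a positivity condition that guarantees identifiability, although for almost every model with a certain support the effect cannot be obtained from the observed probabilities by arithmetic and radicals. In a ten-variable diagram, the functions realized by identification under positivity conditions are exactly the continuous semialgebraic functions, and deciding whether a condition suffices is complete for the universal theory of the reals. In both diagrams, the effect is given by the Napkin formula whenever the distribution is strictly positive. We also refute the conjectured soundness of post-hoc positivity analysis and prove a corrected version.

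## 1. Introduction

A causal effect is identifiable if all models that agree on the causal diagram and the observational distribution also agree on the effect. This definition does not promise a formula. The completeness theorems supply that promise: under strict positivity, every identifiable effect can be derived by do-calculus (Pearl, 1995) and written with sums, products, and fractions (Tian & Pearl, 2003; Huang & Valtorta, 2006; Shpitser & Pearl, 2006).

Observational distributions often contain zeros. Hwang et al. (2024) showed how to attach a sufficient positivity condition to each step of do-calculus and Q-decomposition, and hence to an identification formula. They asked whether their relaxed decomposition is also necessary for identification. They also proposed a positivity-aware algorithm that would search over topological orders, fixed values, and latent projections for a formula suited to the data. Behind both lies a basic question:

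> *If a positivity condition makes an effect identifiable, is there an identification formula for it?*

Earlier results leave this open. Kivva et al. (2022) showed that identification algorithms can be unsound without positivity. Chen & Darwiche (2024a; 2024b) made positivity constraints, and even the full distribution, an input to the identification problem. Their method is proved complete under strict positivity. Tikka et al. (2019) proved NP-hardness in the presence of context-specific independences.

The closest result is due to Kivva et al. (2026), who proved that do-calculus is incomplete when only several margins are available. They mention the Abel–Ruffini theorem as an analogy, but their effect is computed by solving a linear system, so it has a rational formula with case distinctions. Algebraic equations also govern identification in linear Gaussian models (García-Puente et al., 2010).

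We answer the question negatively in the original nonparametric setting, with one fully observed distribution and no assumption beyond the diagram and positivity.

### 1.1. Motivating examples

**Totals without their terms** Let $W$ be a binary covariate, $\mathbf A$ a vector of further covariates, and $T$ a set of values of $\mathbf A$. Suppose that treated units occur in the strata with $W=0,\mathbf A\in T$ and in those with $W=1,\mathbf A\notin T$. Suppose also that another arm of the study reveals the total response over $W=1$. Subtraction then gives the total response over $\mathbf A\in T$, although no single value of $\mathbf A$ is fully covered. If the diagram makes the terms of this total factorize, we have observed a *polynomial* in unobserved quantities. The positivity condition chooses the polynomial.

**A root as an estimand** Suppose that such totals reveal the coefficients of a quintic, and that this quintic is necessarily a linear factor times an everywhere positive quartic. Its real root is unique and is therefore identified. Yet the root has, in general, no expression in radicals. We will make a causal effect an affine function of such a root.

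### 1.2. Contributions

Our main results are ordered by the number of unobserved confounders in a c-component.

(i) With one confounder per c-component, arithmetic and case distinctions always suffice (Prop. 3.2).

(ii) With two, an effect can be identifiable under a positivity condition and yet, for almost every model with a given support, not be expressible in radicals (Thm. 5.1).

(iii) With three, the functions that arise are exactly the continuous semialgebraic ones (Thm. 6.1), and deciding whether a positivity condition suffices is $\forall\mathbb R$-complete (Thm. 6.2).

Result (iii) is in the tradition of the universality theorems of Mnëv (1988) and Datta (2003), from which we borrow the encoding of polynomial systems by elementary equations. The new difficulty is that a positivity condition cannot impose any equation on the data. Identifiability must hold at *every* compatible distribution in which the listed events are possible.

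### 1.3. Organization

Sec. 3 treats arbitrary diagrams. Sec. 4 introduces our diagrams and determines what their positivity conditions reveal. Secs. 5 and 6 contain the main theorems and can be read independently of each other. Sec. 7 returns to the questions of Hwang et al. (2024). Proofs are in Appendix A.

## 2. Preliminaries

Capital letters denote variables, lowercase letters their values, and bold letters sets. Every observed variable $V$ has a specified finite domain $\mathfrak X_V$.

**Causal framework** A structural causal model (SCM) determines each observed variable from its parents and from mutually independent exogenous variables. It is *compatible* with a diagram $\mathcal G$ if it uses only the directed edges of $\mathcal G$, and any two variables sharing an exogenous parent are joined by a bidirected edge. Its observational distribution $P$ is then also called compatible. C-components are the connected components of the bidirected part of $\mathcal G$.

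As in Hwang et al. (2024), an exogenous variable may have more than two children. Lem. 4.3 shows that our counterexamples do not depend on this convention. We write $\Pr$ for probabilities involving exogenous variables.

**Causal identification problem** Fix a query $\tau=P_{\mathbf x}(\mathbf y)$. It is *identified at* a compatible $P$ if all compatible SCMs inducing $P$ give it the same value $\Phi(P)$. We call $\Phi$ the *identification functional*. A *positivity condition* is a Boolean combination of statements $P(\mathbf w)>0$. The query is *identifiable under* the condition if it is identified at every compatible $P$ satisfying it.

**Formulas** Let $\mathbb Q(P)$ be the field generated by the probabilities $P(\mathbf v)$. A number is *solvable from $P$* if it lies in a subfield of $\mathbb C$ obtained from $\mathbb Q(P)$ by adjoining finitely many roots $\sqrt[n]{\cdot}$ in succession. Any finite computation from $P$ with rational constants, arithmetic, roots, and comparisons returns a solvable number. This includes every expression derived by do-calculus or Q-decomposition, even one chosen after inspecting $P$.

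**Algebraic background** *Semialgebraic* will always mean defined by a Boolean combination of polynomial inequalities with rational coefficients. A function is semialgebraic if its graph is. We use four standard results.

- First-order definitions over the reals yield semialgebraic sets (Tarski–Seidenberg).
- Over a real closed field, a closed set defined by a Boolean combination of polynomial inequalities is a finite union of sets $\{g_1\ge0,\dots,g_r\ge0\}$, with coefficients in that field. This is the finiteness theorem (Bochnak et al., 1998, Thm. 2.7.2).
- A polynomial of degree $n$ whose coefficients are algebraically independent over $\mathbb F\subseteq\mathbb C$ has Galois group $S_n$ over the field they generate over $\mathbb F$. For $n\ge5$, none of its roots lies in a radical extension of that field (Lang, 2002, Ch. VI).
- Deciding that a system of integer polynomial equations has no real solution is complete for the class $\forall\mathbb R\supseteq\mathrm{coNP}$ (Schaefer & Štefankovič, 2017).

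## 3. Identification Functionals without Strict Positivity

We first ask how complicated $\Phi$ could possibly be. The starting point is a known consequence of cardinality bounds for exogenous variables (Rosset et al., 2018; Zhang et al., 2022).

**Lemma 3.1.** *The set $\mathcal R$ of pairs $(P,\tau)$ induced by SCMs compatible with $\mathcal G$ is compact and semialgebraic.* ■

**Proposition 3.1.** *(i) The functional $\Phi$ is semialgebraic and continuous on its domain.*

*(ii) Suppose that the query is identifiable under strict positivity. Then $(P,\tau)\in\mathcal R$ if and only if there are strictly positive compatible $P_n\to P$ with $\Phi(P_n)\to\tau$.* ■

Thus a classically identifiable effect is identified at $P$ exactly when its classical formula has a limit at $P$. In simple diagrams, the response-function method of Balke & Pearl (1994) computes this limit by arithmetic.

**Proposition 3.2.** *If every c-component of $\mathcal G$ is a bidirected clique, then finitely many arithmetic operations and comparisons compute $\Phi(P)$ wherever it is defined. In particular, $\Phi(P)\in\mathbb Q(P)$.* ■

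We will see that Prop. 3.2 fails for two cliques sharing one vertex, and that Prop. 3.1(i) cannot be strengthened for three.

## 4. Positivity for Generalized Napkin Diagrams

**Definition 4.1 (The diagram $\mathcal G_m$).** For $m\ge2$, let $\mathbf A=(A_1,\dots,A_m)$ and $\mathbf C=(K,R,W,\mathbf A)$. The diagram $\mathcal G_m$ is that of the equations

$$
\begin{aligned}
&K\leftarrow f_K(U_K),\qquad R\leftarrow f_R(U_R),\qquad W\leftarrow f_W(K,U_1,\dots,U_m),\\
&A_j\leftarrow f_{A_j}(R,U_j),\qquad X_0\leftarrow f_0(\mathbf C,U_0),\qquad X_j\leftarrow f_j(X_{j-1},U_j),
\end{aligned}
$$

for $1\le j\le m$. Its bidirected edges form the triangles $\{W,A_j,X_j\}$. The variables $R,W,X_0,\dots,X_m$ are binary. The query is $\tau=P(X_m=1\mid do(X_{m-1}=1))$. ■

The diagram has $2m+4$ observed variables, and every compatible SCM takes this form after exogenous variables are merged. It refines the Napkin (Pearl & Mackenzie, 2018) by resolving the first node into the coordinates of $\mathbf C$. We call a value $\mathbf c=(k,r,w,\mathbf a)$ a *stratum*.

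Let $W^k$, $A_j^r$, and $\xi_j$ be the responses of $W$ to $K=k$, of $A_j$ to $R=r$, and of $X_j$ to $X_{j-1}=1$. For $0\le d\le m$, define the events

$$E_d=\{\xi_1=\dots=\xi_d=1\},\qquad O_d=\{X_0=\dots=X_d=1\},$$

where $E_0$ is the sure event. Put $\mu_d(\mathbf c)=\Pr(W^k=w,\mathbf A^r=\mathbf a,E_d)$ and $\psi(\mathbf c)=\Pr(f_0(\mathbf c,U_0)=1)$. Independence of the exogenous variables gives

$$P(\mathbf c)=P(k)P(r)\mu_0(\mathbf c),\qquad P(\mathbf c,O_d)=P(k)P(r)\psi(\mathbf c)\mu_d(\mathbf c).\tag{1}$$

Hence, whenever $P(\mathbf c,O_0)>0$,

$$\mu_d(\mathbf c)=P(O_d\mid \mathbf c,O_0)\,P(w,\mathbf a\mid k,r).\tag{2}$$

The $\xi_j$ are independent and $\tau=\Pr(\xi_m=1)$. Under strict positivity we therefore obtain, for any $k$ and $r$, the Napkin formula

$$\tau=\frac{\sum_{w,\mathbf a}P(O_m\mid\mathbf c,O_0)P(w,\mathbf a\mid k,r)}{\sum_{w,\mathbf a}P(O_{m-1}\mid\mathbf c,O_0)P(w,\mathbf a\mid k,r)}.\tag{3}$$

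We now require treated units in only half of the strata.

**Definition 4.2 (Designs).** A *design* $\mathcal T$ consists of domains for $K,A_1,\dots,A_m$ and a set $T_k\subseteq\mathfrak X_{\mathbf A}$ for each $k\in\mathfrak X_K$. Let $w_k(\mathbf a)=0$ if $\mathbf a\in T_k$ and $w_k(\mathbf a)=1$ otherwise. Let $\Gamma$ consist of the strata $(k,0,1,\mathbf a)$ and $(k,1,w_k(\mathbf a),\mathbf a)$, for all $k$ and $\mathbf a$. The associated positivity condition is

$$\mathrm{pos}(\mathcal T):\qquad \forall\mathbf c\in\Gamma\quad P(\mathbf c,O_{m-1})>0.\qquad ■$$

This condition is implied by strict positivity and requires no probability to vanish. To describe what it reveals, put

$$\pi_j(i)=\Pr(A_j^1=i),\qquad p_j(i)=\Pr(A_j^1=i,\ \xi_j=1),$$

so that $\tau=\sum_i p_m(i)$. For $T\subseteq\mathfrak X_{\mathbf A}$, define

$$\langle T\rangle_d=\Pr(\mathbf A^1\in T,E_d)=\sum_{\mathbf a\in T}\ \prod_{j\le d}p_j(a_j)\prod_{j>d}\pi_j(a_j).$$

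**Lemma 4.1.** *Under $\mathrm{pos}(\mathcal T)$, all $\pi_j$ are strictly positive, and so are $p_1,\dots,p_{m-1}$. Moreover, $P$ determines every $\pi_j$ and every $\langle T_k\rangle_d$, the latter through (2) and*

$$\langle T_k\rangle_d=\sum_{\mathbf a\in T_k}\mu_d(k,1,0,\mathbf a)+\sum_{\mathbf a}\mu_d(k,0,1,\mathbf a)-\sum_{\mathbf a\notin T_k}\mu_d(k,1,1,\mathbf a).\tag{4}$$

■

For the converse direction, consider the SCMs with $\psi=0$ outside $\Gamma$ and $X_j=X_{j-1}\xi_j$. Their observational distribution and effect depend only on a parameter $\theta$ that lists:

- the laws of $K$, $R$, and $\tilde U_j=(A_j^0,A_j^1,\xi_j)$;
- the probabilities $\Pr(W^k=1\mid\tilde U_1,\dots,\tilde U_m)$;
- the probabilities $\psi(\mathbf c)$ for $\mathbf c\in\Gamma$.

Let $\Theta$ be the product of open simplices in which all these entries lie in $(0,1)$, and let $\theta_0$ be its center. Every $\theta\in\Theta$ defines an SCM. All the resulting distributions $P^\theta$ satisfy $\mathrm{pos}(\mathcal T)$ and have the same support,

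$$\Sigma(\mathcal T)=\{(\mathbf c,x_0,\dots,x_m):\ x_0\ge\dots\ge x_m,\text{ and }x_0=0\text{ if }\mathbf c\notin\Gamma\}.$$

The next lemma shows that the data may reveal nothing beyond the quantities in Lem. 4.1.

**Lemma 4.2.** *Fix $\mathcal T$ and let all $\pi_j$ be uniform. There is an affine map $\Lambda$ with rational coefficients such that every $(p_j)_j$ sufficiently close to $(\pi_j/2)_j$ is realized by some $\theta\in\Theta$ with*

$$P^\theta=\Lambda\big((\langle T_k\rangle_d)_{k,d}\big).$$

*This $\theta$ tends to $\theta_0$ as $(p_j)_j\to(\pi_j/2)_j$.* ■

Near the uniform model, confounders with three children can be replaced by confounders with two. Evans (2018) uses related perturbations of the uniform distribution.

**Lemma 4.3.** *For every $\theta$ in a neighborhood of $\theta_0$, the same observational distribution and effect are induced by a compatible SCM in which each exogenous variable has at most two children.* ■

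## 5. Identifiable Effects without Formulas

**Theorem 5.1.** *There is a design $\mathcal T$ for $\mathcal G_2$ such that:*

*(i) $\tau$ is identifiable under $\mathrm{pos}(\mathcal T)$;*

*(ii) for Lebesgue-almost every $\theta\in\Theta$, the value $\Phi(P^\theta)$ is not solvable from $P^\theta$.* ■

We describe the design here. Fix an odd $n\ge5$, and write

$$p=p_1,\qquad \lambda=\frac{p_2(0)}{\pi_2(0)},\qquad \gamma(l)=p_2(l)-\lambda\pi_2(l).$$

The design will reveal the polynomial

$$F(s)=\Big(\sum_{i=1}^n p(i)(s+i)^{n-1}\Big)\big(\gamma(1)s+\gamma(2)\big)=\sum_{h=0}^nF_hs^h.\tag{5}$$

Each $F_h$ is a sum of monomials $p(i)\gamma(l)$ with repetitions. Give every occurrence its own label $e$, so that $F_h=\sum_{e\in\mathcal E_h}p(i_e)\gamma(l_e)$ with disjoint sets $\mathcal E_h$. Let $\mathcal E$ be their union. Take

$$\mathfrak X_{A_1}=\{0,\dots,n\}\sqcup\mathcal E,\qquad \mathfrak X_{A_2}=\{0,1,2\}\sqcup\mathcal E,$$

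and let $\mathcal T$ consist of the sets

$$\{(0,0)\},\qquad \{1,\dots,n\}\times\{0\},\qquad \{0\}\times\mathcal E_h,\qquad T_e=\{(i_e,l_e),(0,e),(e,0)\},\tag{6}$$

for $0\le h\le n$ and $e\in\mathcal E$. The last two elements of $T_e$ mask the individual monomial, and the masks cancel when we sum over $\mathcal E_h$.

The first factor in (5) is positive on $\mathbb R$. When $\gamma(1)\ne0$, the polynomial $F$ therefore has exactly one real root, and $\tau$ turns out to be an affine function of it. Part (ii) concerns almost every parameter, so the missing formula cannot be attributed to a numerical coincidence in the data.

## 6. Universality of Positivity Conditions

With a third confounder, the restrictions in Prop. 3.1(i) are the only ones.

**Theorem 6.1.** *Let $\mathcal D\subset\mathbb R^b$ be compact and semialgebraic. For a function $\varphi:\mathcal D\to\mathbb R$, the following are equivalent.*

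*(a) $\varphi$ is continuous and semialgebraic.*

*(b) There are a design $\mathcal T$ for $\mathcal G_3$, a rational $\varepsilon>0$, and an affine map $t\mapsto P_t$ with rational coefficients such that $\tau$ is identifiable under $\mathrm{pos}(\mathcal T)$ and, for all $t\in\mathcal D$, the distribution $P_t$ is compatible, has support $\Sigma(\mathcal T)$, and satisfies*

$$\Phi(P_t)=\tfrac12+\varepsilon\,\varphi(t).\qquad ■$$

For instance, a constant $\varphi$ shows that every real algebraic number occurs, up to rational rescaling and shift, as the effect at a distribution with rational entries.

**Encoding polynomial systems** A *bilinear system* is a finite set $\mathcal F$ of forms

$$f(\alpha,\beta)=\sum_{i,j=0}^nf_{ij}\alpha_i\beta_j,\qquad f_{ij}\in\{-1,0,1\},$$

that includes the *copy forms* $\alpha_i\beta_0-\alpha_0\beta_i$ for $1\le i\le n$. A *solution* is a real vector $z$ with $z_0=1$ and $f(z,z)=0$ for all $f\in\mathcal F$. We designate inputs $z_1,\dots,z_b$ and an output $z_{b+1}$. The system is *functional* if solutions with equal inputs have equal outputs.

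Any system of integer polynomial equations can be put in this form in polynomial time by naming intermediate results. For $i,j\ge1$ and a new index $l$, the relations $z_l=1$, $z_l=z_i\pm z_j$, and $z_l=z_iz_j$ become

$$\alpha_l\beta_0-\alpha_0\beta_0,\qquad \alpha_i\beta_0\pm\alpha_0\beta_j-\alpha_l\beta_0,\qquad \alpha_i\beta_j-\alpha_l\beta_0.$$

A final equation $z_i=0$ becomes $\alpha_i\beta_0$. All new variables are polynomials in the old ones.

**Lemma 6.1.** *From a bilinear system one can construct, in polynomial time, a design $\mathcal T$ for $\mathcal G_3$ with the following properties.*

*(i) If the system is functional, then $\tau$ is identifiable under $\mathrm{pos}(\mathcal T)$.*

*(ii) For every bounded set of solutions, there are a rational $\varepsilon>0$ and a rational affine map $t\mapsto P_t$ such that each $z$ in the set has a parameter $\theta\in\Theta$ with $P^\theta=P_{(z_1,\dots,z_b)}$ and $\tau=\frac12+\varepsilon z_{b+1}$. These parameters can be taken arbitrarily close to $\theta_0$.* ■

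Positivity cannot force the hidden quantities $\alpha,\beta$ to satisfy $f(\alpha,\beta)=0$. Our design instead makes any violation informative. Outside a degenerate case, it reveals both $f(\alpha,\beta)$ and its product with an affine function of $\tau$. If some equation fails, a ratio identifies $\tau$. If all equations hold, the products carry no information, and $\tau$ is identified as the output of the system.

The same lemma gives the complexity of checking a positivity condition.

**Theorem 6.2.** *Given the domain sizes for $\mathcal G_3$ in unary and a list $\Gamma$ of strata, it is $\forall\mathbb R$-complete to decide whether $\tau$ is identifiable under the condition $\forall\mathbf c\in\Gamma\;(P(\mathbf c,O_2)>0)$.* ■

## 7. Discussion

We draw consequences for (i) post-hoc analysis, (ii) positivity-aware algorithms, and (iii) estimation.

### 7.1. The Post-hoc Conjecture

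Post-hoc analysis evaluates an expression made of marginal probabilities, sums, products, and fractions. A zero denominator makes a fraction undefined. Undefinedness propagates upward, except that a product with a zero factor equals zero. Hwang et al. (2024, Sec. 7.1) conjectured that any classical identification formula is correct wherever this evaluation returns a value.

**Proposition 7.1.** *(i) The conjecture is false for the back-door formula written as $\sum_zP(x,y,z)\cdot\frac{P(z)}{P(x,z)}$.*

*(ii) Let an expression equal the effect at all strictly positive compatible distributions, and let it return a value at a compatible $P$. Suppose that every undefined factor annihilated by a zero is bounded on the strictly positive compatible distributions. Then the effect is identified at $P$ and equals that value.* ■

The boundedness hypothesis holds whenever the annihilated factors are conditional probabilities or c-factors.

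### 7.2. Limits of Positivity-Aware Identification

The query in Thm. 5.1 is an entry of a single c-factor. It is identified, but no sequence of do-calculus rules or relaxed Q-decompositions computes it, whatever topological orders, fixed values, or latent projections are used. The applicability of those rules is therefore not necessary for identification. Adding further arithmetic rules, or even radicals, does not restore completeness.

A complete procedure of a different kind exists. By the proof of Lem. 3.1, quantifier elimination decides whether a condition suffices and returns a semialgebraic description of $\Phi$. Thms. 6.1 and 6.2 show that this level of generality is needed already for one fixed diagram and query.

### 7.3. Consequences for Estimation

If all cells are bounded away from zero, plugging empirical frequencies into (3) has error of order $N^{-1/2}$ from $N$ samples. A margin in a relaxed positivity condition gives no such guarantee.

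**Corollary 7.1.** *For every integer $q\ge1$, there are a design for $\mathcal G_3$ under whose condition $\tau$ is identifiable, a family of compatible distributions satisfying the condition, and a constant $c>0$ with the following properties. All nonzero cells in the family are at least $c$. For every $N$ and every estimator based on $N$ independent samples, some member of the family makes the error at least $cN^{-1/(2q)}$ with probability at least $1/4$.* ■

## 8. Conclusion

The equivalence between identifiability and the existence of a formula depends on strict positivity. Once that assumption is relaxed, two confounders in a c-component rule out formulas in radicals, and three produce every continuous semialgebraic function. Our diagrams are fixed, but the covariate domains are large and grow with the function encoded. It remains open whether two confounders already give universality, and exactly which diagrams admit formulas under every positivity condition.

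## References

Balke, A. and Pearl, J. Counterfactual probabilities: Computational methods, bounds and applications. In *UAI*, 1994.

Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.

Chen, Y. and Darwiche, A. Identifying causal effects under functional dependencies. arXiv:2403.04919, 2024a.

Chen, Y. and Darwiche, A. Constrained identifiability of causal effects. arXiv:2412.02869, 2024b.

Datta, R. S. Universality of Nash equilibria. *Mathematics of Operations Research*, 28(3), 2003.

Evans, R. J. Margins of discrete Bayesian networks. *Annals of Statistics*, 46(6A), 2018.

García-Puente, L. D., Spielvogel, S., and Sullivant, S. Identifying causal effects with computer algebra. In *UAI*, 2010.

Huang, Y. and Valtorta, M. Pearl's calculus of intervention is complete. In *UAI*, 2006.

Hwang, I., Choe, Y., Kwon, Y., and Lee, S. On positivity condition for causal inference. In *ICML*, PMLR 235:20818–20841, 2024.

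Kivva, Y., Mokhtarian, E., Etesami, J., and Kiyavash, N. Revisiting the general identifiability problem. In *UAI*, 2022.

Kivva, Y., Novik, A., and Kiyavash, N. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916, 2026.

Lang, S. *Algebra*. Springer, revised 3rd edition, 2002.

Mnëv, N. E. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar*. Springer, 1988.

Pearl, J. Causal diagrams for empirical research. *Biometrika*, 82(4), 1995.

Pearl, J. and Mackenzie, D. *The Book of Why*. Basic Books, 2018.

Rosset, D., Gisin, N., and Wolfe, E. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18, 2018.

Schaefer, M. and Štefankovič, D. Fixed points, Nash equilibria, and the existential theory of the reals. *Theory of Computing Systems*, 60, 2017.

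Shpitser, I. and Pearl, J. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*, 2006.

Tian, J. and Pearl, J. On the identification of causal effects. Technical Report R-290-L, UCLA, 2003.

Tikka, S., Hyttinen, A., and Karvanen, J. Identifying causal effects via context-specific independence relations. In *NeurIPS*, 2019.

Zhang, J., Tian, J., and Bareinboim, E. Partial counterfactual identification from observational and experimental data. In *ICML*, 2022.

## A. Omitted Proofs

Throughout, a quantity is *known* if it takes the same value in all compatible SCMs inducing the distribution $P$ under consideration.

### A.1. Identification functionals

**Proof of Lemma 3.1.** The children of an exogenous variable form a bidirected clique. We may therefore merge the exogenous variables into one per maximal clique.

Fix the mechanisms and all exogenous laws except that of one variable $U$. The vector $(P,\tau)$ is the mean of a bounded function of $U$, so it lies in the convex hull of that function's range. By Carathéodory's theorem, the law of $U$ can be replaced by a law on $|\mathfrak X_{\mathbf V}|+2$ points without changing $(P,\tau)$. Do this for each exogenous variable in turn.

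Only finitely many choices of mechanisms remain. For each, $(P,\tau)$ is an integer polynomial map on a product of simplices. The union of the images is compact, and it is semialgebraic by Tarski–Seidenberg. □

**Proof of Proposition 3.1.** (i) The graph of $\Phi$ is first-order definable from $\mathcal R$. If $P_n\to P$ within the domain of $\Phi$, then every accumulation point $\tau$ of $\Phi(P_n)$ has $(P,\tau)\in\mathcal R$. Thus $\tau=\Phi(P)$, and the bounded sequence $\Phi(P_n)$ converges to $\Phi(P)$.

(ii) The "if" direction holds because $\mathcal R$ is closed. Conversely, take an SCM inducing $(P,\tau)$. Let each variable, independently with probability $1/n$, ignore its mechanism and take a uniform value. The resulting SCMs are compatible and strictly positive, and their pairs converge to $(P,\tau)$. □

**Proof of Proposition 3.2.** For each c-component $\mathbf H$, let $\eta_{\mathbf H}$ be the joint law of the response functions of its members. Since $\mathbf H$ is a clique, any choice of these laws defines a compatible SCM. The effect is an integer polynomial in them. The c-factor $Q[\mathbf H](\mathbf v)=P_{\mathbf v\setminus\mathbf h}(\mathbf h)$ is a linear form in $\eta_{\mathbf H}$ with coefficients $0$ and $1$, and $P(\mathbf v)=\prod_{\mathbf H}Q[\mathbf H](\mathbf v)$.

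Fix a topological order. If $P(\mathbf v)>0$, then

$$Q[\mathbf H](\mathbf v)=\prod_{V_i\in\mathbf H}P(v_i\mid v_1,\dots,v_{i-1})$$

by Hwang et al. (2024, Thm. 5.1(i)). Hence the laws induce $P$ exactly when these linear equations hold and, at each zero of $P$, some c-factor vanishes.

Enumerate the choices of a vanishing factor at each zero. Each choice gives a linear feasibility problem with an integer matrix and right-hand side in $\mathbb Q(P)$. Solve it by enumerating basic solutions. At least one problem is feasible, and evaluating the effect at a solution gives $\Phi(P)$. □

### A.2. Generalized Napkin diagrams

**Proof of Lemma 4.1.** For any $\mathbf a$, the stratum $\mathbf c=(k,1,w_k(\mathbf a),\mathbf a)$ lies in $\Gamma$. By (1),

$$0<\mu_{m-1}(\mathbf c)\le\pi_m(a_m)\prod_{j<m}p_j(a_j).$$

Together with $\pi_j\ge p_j$, this proves the positivity claims. Also, $\pi_j(i)=P(A_j=i\mid R=1)$ is known.

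The middle sum in (4) equals $\Pr(W^k=1,E_d)$. Subtracting the last sum leaves $\Pr(W^k=1,\mathbf A^1\in T_k,E_d)$. The first sum is $\Pr(W^k=0,\mathbf A^1\in T_k,E_d)$, which proves (4). Every stratum in (4) belongs to $\Gamma$, so (2) applies to each term. □

**Proof of Lemma 4.2.** Let $M=|\mathfrak X_{\mathbf A}|$. Take $K$ and $R$ uniform, and $\psi=1/2$ on $\Gamma$. Give $(A_j^1,\xi_j)$ the law specified by $(\pi_j,p_j)$, and let $A_j^0$ be uniform and independent of it.

Let $L$ be the largest $d$ for which $E_d$ occurs. Put $\nu(\mathbf a,d)=\Pr(\mathbf A^1=\mathbf a,L=d)$, and let $\nu_0>0$ be this function at $p_j=\pi_j/2$. Given the $\tilde U_j$, set $W^k=w_k(\mathbf A^1)$ with probability

$$\frac{\nu_0(\mathbf A^1,L)}{2\,\nu(\mathbf A^1,L)},$$

and give $W^k$ the other value otherwise. This probability tends to $1/2$ as $p_j\to\pi_j/2$. Thus $\theta\in\Theta$ nearby, and $\theta\to\theta_0$.

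For $r=1$ we obtain $\mu_d(k,1,w_k(\mathbf a),\mathbf a)=2^{-d-1}/M$, and $\mu_0=1/(2M)$ at the other value of $w$. For $r=0$, the independence of $\mathbf A^0$ and (4) give

$$\mu_d(k,0,1,\mathbf a)=\frac1M\Big(\langle T_k\rangle_d+\frac{M-2|T_k|}{2^{d+1}M}\Big),\qquad \mu_0(k,0,0,\mathbf a)=\frac1M-\mu_0(k,0,1,\mathbf a).$$

By (1), all $P(\mathbf c)$ and $P(\mathbf c,O_d)$ are fixed rational affine functions of the $\langle T_k\rangle_d$. Since $X_0\ge\dots\ge X_m$, every cell of $P^\theta$ is zero, one of these numbers, or a difference of two of them. □

**Proof of Lemma 4.3.** For each $j$, use three independent exogenous variables:

- a uniform pair of values of $A_j$, shared by $W$ and $A_j$;
- a fair bit, shared by $W$ and $X_j$;
- a fair coin together with an independent draw from a law $\kappa_j$ on the range of $\tilde U_j$, shared by $A_j$ and $X_j$.

Call the first two jointly $Z_j$. Set $\tilde U_j=Z_j$ on heads, and let $\tilde U_j$ be the draw on tails. Both $A_j$ and $X_j$ can compute their coordinates of $\tilde U_j$. To obtain a prescribed law of $\tilde U_j$, take $\kappa_j$ to be twice that law minus the uniform law. Near $\theta_0$, this is a probability distribution.

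Let $W^k=1$ with probability $h_k(Z_1,\dots,Z_m)$. The transition matrix from $Z_j$ to $\tilde U_j$ is $\frac12(I+\mathbf 1\kappa_j^{\top})$, which is invertible. Hence the operator $h\mapsto\mathbb E[h(Z_1,\dots,Z_m)\mid\tilde U_1,\dots,\tilde U_m]$ is invertible. It fixes constants and depends continuously on $\theta$. Prescribed conditional probabilities near $1/2$ are therefore attained by some $h_k$ with values in $(0,1)$. □

### A.3. Effects without formulas

**Proof of Theorem 5.1.** We use the design (6).

(i) Let $P$ be compatible and satisfy $\mathrm{pos}(\mathcal T)$, and apply Lem. 4.1. The set $\{(0,0)\}$ shows that $p(0)$ and $\lambda$ are known. The second set in (6) shows that $\sigma=\sum_{i=1}^np(i)>0$ is known. For every $T$,

$$\langle T\rangle_2-\lambda\langle T\rangle_1=\sum_{(i,l)\in T}p(i)\gamma(l).\tag{7}$$

Since $\gamma(0)=0$ and $p(0)>0$, the remaining sets show that

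$$G_h=\sum_{e\in\mathcal E_h}\gamma(e),\qquad H_e=p(i_e)\gamma(l_e)+p(0)\gamma(e)$$

are known. So are the coefficients

$$F_h=\sum_{e\in\mathcal E_h}H_e-p(0)G_h.\tag{8}$$

The first factor in (5) has leading coefficient $\sigma$. It is positive on $\mathbb R$, because $n-1$ is even and all $p(i)>0$. Thus $\gamma(1)=F_n/\sigma$ is known. If $\gamma(1)=0$, then $\gamma(2)=F_{n-1}/\sigma$. Otherwise $F$ has a unique real root $\rho$, and $\gamma(2)=-\gamma(1)\rho$. In both cases

$$\tau=\sum_lp_2(l)=\lambda+\sum_hG_h+\gamma(1)+\gamma(2)\tag{9}$$

is known.

(ii) By *free coordinates* of a law we mean all its entries but one. For almost every $\theta$, the free coordinates of $\theta$ are algebraically independent over $\mathbb Q$. Fix such a $\theta$ and write $P=P^\theta$. Let $\mathbb L$ be the field generated by the laws of $\tilde U_1$ and $\tilde U_2$. We construct a field containing $\mathbb Q(P)$ over which $F$ is a general polynomial.

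*Step 1: the coefficients of $F$ are independent.* Let $\omega_0$ list the free coordinates of the laws of $A_1^0,A_2^0,A_1^1,A_2^1$. The map from the laws of $\tilde U_1,\tilde U_2$ to $(\omega_0,p_1,p_2)$ is rational affine, and its image has nonempty interior. The entries of $(\omega_0,p_1,p_2)$ are therefore algebraically independent. In particular, $\gamma(1)\ne0$. Define

$$\omega=\big(\omega_0,\ p(0),\ \lambda,\ \sigma,\ (H_e)_e,\ (\langle T_e\rangle_1)_e\big),\qquad \mathbb K=\mathbb Q(\omega,F_0,\dots,F_n)\subseteq\mathbb L.$$

The field $\mathbb K(\rho)$ contains every entry of $p_1$ and $p_2$, as we check in order:

- It contains $\gamma(1)$ and $\gamma(2)$, and hence the coefficients of the first factor in (5).
- It contains $p(1),\dots,p(n)$, because the polynomials $(s+i)^{n-1}$ are linearly independent.
- It contains $\gamma(e)$, by the definition of $H_e$, and hence $p_2=\gamma+\lambda\pi_2$.
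- It contains $p(e)$, because $\langle T_e\rangle_1=p(i_e)\pi_2(l_e)+p(0)\pi_2(e)+p(e)\pi_2(0)$.

Since $\rho$ is algebraic over $\mathbb K$, the transcendence degree of $\mathbb K$ is at least

$$|\omega_0|+(n+1+|\mathcal E|)+(3+|\mathcal E|).$$

This is exactly the length of the list $(\omega,F_0,\dots,F_n)$. That list is therefore algebraically independent.

Every $\langle T\rangle_d$ with $T\in\mathcal T$ lies in $\mathbb K$. For $d\le1$, this is immediate from (6) and the definition of $\omega$. For $d=2$, it follows from (7) and (8).

*Step 2: the rest of the data are independent of $\mathbb L$.* For each $k$ and $d$, consider the matrix

$$J_{k,d}(\mathbf a,\mathbf a')=\Pr(W^k=1,\ \mathbf A^0=\mathbf a,\ \mathbf A^1=\mathbf a',\ E_d).$$

The entries of these matrices are $\mathbb L$-linear forms in the parameters $\Pr(W^k=1\mid\tilde u_1,\tilde u_2)$. They are linearly independent, because the entries of $J_{k,0}-J_{k,1}$, $J_{k,1}-J_{k,2}$, and $J_{k,2}$ involve disjoint nonempty sets of parameters. They are therefore algebraically independent over $\mathbb L$.

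The numbers $\mu_d(k,0,1,\mathbf a)$ are the row sums of $J_{k,d}$. Each $\mu_d(k,1,w_k(\mathbf a),\mathbf a)$ is either a column sum or an element of $\mathbb L$ minus a column sum. The row and column sums of a matrix are linearly independent once one row sum is omitted.

Fix a value $\mathbf a^*$. Let $\zeta$ list:

- the free coordinates of the laws of $K$ and $R$;
- the numbers $\psi(\mathbf c)$ for $\mathbf c\in\Gamma$;
- all $\mu_d(\mathbf c)$ with $\mathbf c\in\Gamma$, except those with $\mathbf c$ of the form $(k,0,1,\mathbf a^*)$.

By the preceding observations, $\zeta$ is algebraically independent over $\mathbb L$.

By (4) and Step 1, the omitted $\mu_d$ lie in $\mathbb K(\zeta)$. A stratum outside $\Gamma$ differs from a stratum in $\Gamma$ only in $w$, and their two values of $\mu_0$ add up to $\Pr(\mathbf A^r=\mathbf a)\in\mathbb K$. Since $\psi=0$ outside $\Gamma$, equation (1) puts all $P(\mathbf c)$ and $P(\mathbf c,O_d)$ in $\mathbb K(\zeta)$. As $X_0\ge X_1\ge X_2$, it follows that $\mathbb Q(P)\subseteq\mathbb K(\zeta)$.

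*Step 3: the Galois obstruction.* By Steps 1 and 2, the coefficients $F_0,\dots,F_n$ are algebraically independent over $\mathbb Q(\omega,\zeta)$. Hence $F$ has Galois group $S_n$ over $\mathbb K(\zeta)$, and $\rho$ lies in no radical extension of that field. By (8) and (9),

$$\tau=u-\frac{F_n}{\sigma}\,\rho,\qquad\text{where } u\in\mathbb K\text{ and }0\ne \frac{F_n}{\sigma}\in\mathbb K.$$

If $\tau$ lay in a radical extension of $\mathbb Q(P)$, adjoining the same radicals to $\mathbb K(\zeta)$ would produce $\rho$. This is a contradiction. □

### A.4. Universality

**Proof of Lemma 6.1.** Write $o=b+1$. Take

$$\mathfrak X_{A_1}=\mathfrak X_{A_2}=\{*\}\cup\{i^+,i^-:0\le i\le n\},\qquad \mathfrak X_{A_3}=\{0,1,2,3,4\}.$$

In any SCM, put $\alpha_i=p_1(i^+)-p_1(i^-)$ and $\beta_i=p_2(i^+)-p_2(i^-)$.

For a form $f$, let $S_f^{\pm}$ be the set of pairs $(i^u,j^v)$, with signs $u,v$, such that $f_{ij}uv=\pm1$. Define

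$$B_f(l,l')=(S_f^+\times\{l\})\cup(S_f^-\times\{l'\}).$$

Let $M_f$ be the sum of $p_1(a_1)p_2(a_2)$ over $S_f^+\cup S_f^-$. The sum over $S_f^+$ minus the sum over $S_f^-$ is $f(\alpha,\beta)$. Consequently,

$$\langle B_f(l,l')\rangle_3=\tfrac12M_f\,\big(p_3(l)+p_3(l')\big)+\tfrac12f(\alpha,\beta)\,\big(p_3(l)-p_3(l')\big).\tag{10}$$

Let $g$ be the form $\alpha_o\beta_0$. The design consists of:

1. the singletons $\{(*,*,0)\}$, $\{(*,*,1)\}$, $\{(*,0^u,0)\}$, and $\{(i^u,*,0)\}$, for both signs $u$ and $0\le i\le b$;
2. the sets $\{(*,*,2),(*,*,3)\}$ and $\{(*,*,3),(*,*,4)\}$;
3. the sets $B_f(0,0)$, $B_f(0,1)$, and $B_f(2,3)$, for each $f\in\mathcal F$;
4. the sets $B_g(0,0)$ and $B_g(0,1)\cup\{(*,*,3)\}$.

It can be written down in polynomial time.

(i) Let $P$ be compatible and satisfy $\mathrm{pos}(\mathcal T)$. By Lem. 4.1, the singletons show that

$$p_1(*)>0,\quad p_2(*)>0,\quad p_3(0),\quad p_3(1),\quad \beta_0,\quad \alpha_0,\dots,\alpha_b$$

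are known. Item 2 shows that $p_3(2)+p_3(3)$ and $p_3(3)+p_3(4)$ are known. Since $\tau=\sum_lp_3(l)$, it suffices to show that $p_3(3)$ is known.

For $f\in\mathcal F\cup\{g\}$, the number $M_f=\langle B_f(0,0)\rangle_2/\pi_3(0)$ is known. Put $\Delta=p_3(0)-p_3(1)$. By (10), items 3 and 4 show that

$$f(\alpha,\beta)\,\Delta\qquad\text{and}\qquad f(\alpha,\beta)\big(p_3(2)-p_3(3)\big)\qquad(f\in\mathcal F)\tag{11}$$

are known, and so is

$$\tfrac12\alpha_o\beta_0\Delta+p_1(*)p_2(*)p_3(3).\tag{12}$$

If $\beta_0\Delta=0$, then (12) gives $p_3(3)$. Otherwise, every $f(\alpha,\beta)$ is known by (11). There are three remaining cases, which are distinguished by known quantities.

- Some $f(\alpha,\beta)\ne0$. Then (11) gives $p_3(2)-p_3(3)$, and hence $p_3(3)$.
- All forms vanish and $\alpha_0=0$. The copy form for $o$ gives $\alpha_o=0$, and (12) gives $p_3(3)$.
- All forms vanish and $\alpha_0\ne0$. The copy forms give $\alpha/\alpha_0=\beta/\beta_0$. This vector is a solution with known inputs. Since the system is functional, $\alpha_o$ is known, and (12) gives $p_3(3)$.

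(ii) Let $n'=2n+3$, take all $\pi_j$ uniform, and choose a small rational $\eta>0$. Put $\varepsilon=2\eta^3/5$. For a solution $z$, set

$$p_j(*)=\frac1{2n'},\qquad p_j(i^\pm)=\frac{1\pm\eta z_i}{2n'}\qquad(j=1,2),$$

$$p_3(0)=\frac{1+\eta}{10},\quad p_3(1)=\frac{1-\eta}{10},\quad p_3(2)=p_3(4)=\frac1{10}+\varepsilon z_o,\quad p_3(3)=\frac1{10}-\varepsilon z_o.$$

Then $\tau=\frac12+\varepsilon z_o$ and $\alpha=\beta=\eta z/n'$. As $\eta\to0$, each $p_j$ tends to $\pi_j/2$ uniformly over the bounded set of solutions. Lem. 4.2 therefore applies for one sufficiently small $\eta$. It remains to check that every $\langle T\rangle_d$ is a rational affine function of $z_1,\dots,z_b$.

For items 1 and 2, this is immediate. We show that the quantities in items 3 and 4 are rational constants.

For $d\le2$, uniformity of $\pi_3$ gives $\langle B_f(l,l')\rangle_d=\langle B_f(0,0)\rangle_d$. This number, like $M_f$, depends on $p_1,p_2$ only through the sums $p_j(i^+)+p_j(i^-)=1/n'$. The extra point $(*,*,3)$ also contributes a constant.

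For $d=3$, use (10). Its first term is constant for each of the three pairs $(l,l')$. Its second term vanishes if $f\in\mathcal F$ or $l=l'$. For the last set of item 4, what remains is (12), which equals

$$\frac{\eta^3z_o}{10n'^2}+\frac1{4n'^2}\Big(\frac1{10}-\frac{2\eta^3}{5}z_o\Big)=\frac1{40n'^2}.\qquad □$$

**Proof of Theorem 6.1.** Prop. 3.1(i) shows that (b) implies (a).

Assume (a). The graph of $\varphi$ is compact and semialgebraic. Apply the finiteness theorem over the real algebraic numbers and transfer the result to $\mathbb R$. This writes the graph as a finite union $\bigcup_i\bigcap_j\{g_{ij}\ge0\}$, where the $g_{ij}$ have real algebraic coefficients.

Replace each coefficient by a new variable, fixed by its minimal polynomial and a closed isolating interval with rational endpoints. These constraints are also non-strict polynomial inequalities, and we add them to every member of the union. After clearing denominators, the graph is the projection of a compact set $\bigcup_i\bigcap_j\{\tilde g_{ij}\ge0\}$ defined by integer polynomials. It is thus also the projection of the real solution set of

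$$\prod_i\sum_j\big(\tilde g_{ij}-u_{ij}^2\big)^2=0.$$

Choosing $u_{ij}=\sqrt{\max(\tilde g_{ij},0)}$ lifts the whole graph to a bounded set of solutions.

Convert this equation to a bilinear system with inputs $t$ and output $\varphi(t)$. The system is functional, because every solution projects into the graph of $\varphi$. The chosen lifts remain bounded, because the new variables are polynomials in the old ones. Lem. 6.1 now gives (b). □

**Proof of Theorem 6.2.** *Membership.* By the proof of Lem. 3.1, it suffices to consider a constant number of exogenous variables, each with $|\mathfrak X_{\mathbf V}|+2$ values. Represent the mechanisms by conditional probability tables. Since the diagram is fixed, $P(\mathbf v)$ and $\tau$ are polynomials of polynomial size in the table entries and exogenous laws. Non-identifiability asserts that two such parameter vectors satisfy the condition, agree on $P$, and disagree on $\tau$. This is an existential sentence of polynomial size.

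*Hardness.* Given a system of integer polynomial equations, convert it to a bilinear system with no inputs. Take as output a fresh variable that occurs only in its copy form. Let $\Gamma$ come from the design of Lem. 6.1.

If the equations have no real solution, the system is functional, and $\tau$ is identifiable by Lem. 6.1(i). Otherwise, there are two solutions with outputs $0$ and $1$. Lem. 6.1(ii) turns them into two SCMs that satisfy the condition, agree on $P$, and disagree on $\tau$. □

### A.5. Consequences

**Proof of Proposition 7.1.** (i) Consider the diagram $Z\to X\to Y$, $Z\to Y$. The expression is correct under strict positivity. It also returns a value at every $P$, since for each $z$ either $P(x,y,z)=0$ or $P(x,z)>0$. If $P(x)=0$, it returns $0$. However, the mechanism of $Y$ can then be changed to output $y$ whenever $X=x$. This leaves $P$ unchanged and makes $P_x(y)=1$.

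(ii) Let $P_n\to P$ be strictly positive and compatible. We show by induction that each subexpression defined at $P$ converges along $P_n$ to its value at $P$. This holds by continuity for leaves, sums, fractions, and products of defined factors. In the remaining case, one factor of a product tends to zero, while the others converge or are bounded. The product then tends to zero.

Thus $\Phi(P_n)$ tends to the returned value for every such sequence. Prop. 3.1(ii) completes the proof. □

**Proof of Corollary 7.1.** Apply Thm. 6.1 to $\varphi(t)=t^{1/q}$ on $[0,1]$. The family $P_t$ is affine and has constant support. Its nonzero cells are therefore bounded below by a positive constant, and $\chi^2(P_t\|P_0)=Ct^2$ for some constant $C$.

Choose $a\in(0,1]$ with $e^{Ca^2}\le2$, and let $t=a/\sqrt N$. The $N$-fold products of $P_t$ and $P_0$ have $\chi^2$-divergence $(1+Ct^2)^N-1\le1$. Their total variation distance is hence at most $1/2$.

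The two effects differ by $\varepsilon t^{1/q}$. By Le Cam's two-point argument, every estimator errs by at least $\frac12\varepsilon a^{1/q}N^{-1/(2q)}$ with probability at least $1/4$ under one of the two distributions. □
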